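\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{runex}{\medskip\noindent{\bf Running example:} \it}{\medskip}
\newcommand{\DLex}{\mbox{\normalfont\scshape DoubleLex}}
\newcommand{\SLex}{\mbox{\normalfont\scshape SnakeLex}}

\title{On the Number of Symmetric Solutions Left by SnakeLex\\
and Other Row-by-Row Lex-Leader Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\DLex\ and \SLex\ are two standard ways to break the symmetry of a matrix
whose rows and columns can be permuted. We ask how many solutions they leave
in an average symmetry class, and whether other lex-leader constraints could
leave fewer. We study unconstrained $n$ by $m$ matrices over a fixed domain of
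size $d\ge2$, as $n$ and $m$ grow and remain polynomially related. With
logarithms to base $d$, \DLex\ leaves $n^{\log m+O(1)}$ solutions per class,
whilst row-wise \SLex\ leaves $n^{\log m-\log\log n+O(1)}$. Reversing every
second row thus gains a superpolynomial factor for every domain size. We then
prove a limit on such gains. For any ordering that reads the rows in turn,
each forwards or backwards, any $K\ge n$ lex-leader constraints leave at least
$n^{\log m-(1+o(1))\log\log K}$ solutions per class. Hence no polynomial
number of these constraints improves on the first two terms of the exponent
for \SLex, and $\exp(m^{1-o(1)})$ of them are needed to leave only
polynomially many solutions per class. Finally, for the row-wise and snake
orderings, we match this lower bound for all $K$ from a sufficiently large
polynomial up to $2^m$.
\end{abstract}

\section{Introduction}

Many constraint models contain a matrix of variables in which both rows and
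columns may be permuted \cite{flener}. A modeller who wants to break this
symmetry with lex-leader constraints has two choices to make: the order in
which to read the matrix, and the symmetries for which to post a constraint.
\DLex\ \cite{flener,shlyakhter} reads every row from left to right. \SLex\
\cite{snake} reverses every second row. Katsirelos, Narodytska and Walsh
\cite{knw} counted the solutions that each leaves per symmetry class. On
unconstrained 0/1 matrices of side up to 6, the number roughly doubled with
each increase in size, and \SLex\ left fewer. On 3 by 3 matrices with larger
domains, \DLex\ left fewer. Overall they found the two methods to be close.

Does the direction in which rows are read matter as the matrix grows, and how
far are these methods from the best use of the same kind of constraint? We
answer this for unconstrained matrices with a fixed domain and polynomially
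related sides. Both methods leave quasi-polynomially many solutions per class,
but \SLex\ is better by a superpolynomial factor (Theorems~\ref{t:dlex}
and~\ref{t:snake}). Our main result is a lower bound for \emph{every} set of
lex-leader constraints that reads the rows in turn, each in either direction
(Theorem~\ref{t:lower}). Among such sets of polynomial size, \SLex\ is optimal
in the first two terms of the exponent and \DLex\ is not. For the row-wise and
snake orderings we also give a matching construction (Theorem~\ref{t:upper}).
This determines how the symmetry left falls as the number of constraints rises
from polynomial to exponential.

\section{Formal background}

We consider $n$ by $m$ matrices $X$ with entries in $\{0,\ldots,d-1\}$. We fix
$d\ge2$ and $c\ge1$, and let $n,m\to\infty$ with $n\le m^c$ and $m\le n^c$.
\emph{All our results assume this setting.} Implied constants depend only on
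$d$ and $c$, and a term $O(1)$ or $o(1)$ may have either sign. We write $\log$
for the logarithm to base $d$, and $\ln$ for the natural logarithm.

A \emph{symmetry} is a pair $g=(\sigma,\tau)$ of a row and a column
permutation. It maps $X$ to the matrix $X^g$ with
$X^g_{i,j}=X_{\sigma(i),\tau(j)}$. Once we have chosen an order in which to
read the entries, we can compare matrices lexicographically. The
\emph{lex-leader constraint} for $g$ is $X\le X^g$ \cite{clgr}. Any set of
these constraints keeps the least matrix of each symmetry class. The
\emph{redundancy} $\rho(C)$ of a set of constraints $C$ is the number of
matrices that satisfy $C$ divided by the number of symmetry classes.

A \emph{sweep} reads the rows from top to bottom. Each row has a direction,
and is read either \emph{forwards} (left to right) or \emph{backwards}. In the
\emph{row-wise} sweep all rows are forward. In the \emph{snake} sweep the odd
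rows are forward and the even rows backward. A sweep also orders columns. If
two columns first differ in a forward row, the one with the smaller entry
there comes first. If they first differ in a backward row, the one with the
larger entry comes first. Prefixes of columns are ordered in the same way.

The \emph{columns are sorted} iff they are non-decreasing in this order. This
is the conjunction of the lex-leader constraints for swaps of neighbouring
columns. The \emph{rows are sorted} iff each row is lexicographically at most
every later row, both being read in the direction of the earlier one. This is
the conjunction of the lex-leader constraints for swaps of two rows.

\DLex\ states that rows and columns are sorted for the row-wise sweep. The
row-wise version of \SLex\ sorts the columns for the snake sweep, and compares
each row with the next two. As rows $i$ and $i+2$ have the same direction, it
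follows by transitivity that \SLex\ states that rows and columns are sorted
for the snake sweep. Each method uses $O(n+m)$ lex-leader constraints. By
\SLex\ we mean the row-wise version. The column-wise version is its transpose.

A \emph{block of level $i$} is the set of columns that have a given word in
their first $i$ rows. There are $d^i$ such blocks, some perhaps empty. Any two
blocks are nested or disjoint. When the columns are sorted, each block
occupies an interval of positions. The first $i$ rows determine these
intervals for level $i$.

\begin{runex}
Take the 3 by 8 matrix in which every 0/1 column occurs once. Sorting the
columns for the row-wise sweep and for the snake sweep gives respectively:
\[
\begin{array}{cccccccc}
0&0&0&0&1&1&1&1\\ 0&0&1&1&0&0&1&1\\ 0&1&0&1&0&1&0&1
\end{array}
\qquad\mbox{and}\qquad
\begin{array}{cccccccc}
0&0&0&0&1&1&1&1\\ 1&1&0&0&1&1&0&0\\ 0&1&0&1&0&1&0&1
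\end{array}
\]
In both cases row $i$, read in its own direction, starts with zeros on a block
of level $i$ where no later row vanishes. Sorting the columns has therefore
sorted the rows, whatever order we took them in. The same happens to the top
rows of a large random matrix.
\end{runex}

\section{Counting symmetric solutions}

From now on $X$ is a uniformly random matrix, and $\Pr(C)$ is the probability
that it satisfies $C$. For a subgroup $H$ of the symmetries, the
\emph{$H$-leader} of $X$ is the least matrix in its $H$-orbit. We let $H_k$ be
the group of symmetries whose row permutation fixes $1,\ldots,k$.

\begin{lemma}\label{l:count}
We have $\rho(C)=(1+o(1))\,n!\,m!\,\Pr(C)$. If the $H$-leader of $X$ satisfies
$C$ with probability $q$, then $\rho(C)\ge(1-o(1))\,q\,n!\,m!/|H|$. For $H=H_k$
with $k=O(\log n)$, this bound is $(1-o(1))\,q\,n^k$.
\end{lemma}
\begin{proof}
At most $n^sm^t$ symmetries move exactly $s$ rows and $t$ columns. Each moves
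at least $(sm+tn)/2$ entries, and so fixes at most $d^{nm-(sm+tn)/4}$
matrices. Since $\sum_{s,t\ge0}(nd^{-m/4})^s(md^{-n/4})^t=1+o(1)$, Burnside's
lemma gives $(1+o(1))d^{nm}/(n!\,m!)$ classes. The rest follows because a
matrix is the $H$-leader of at most $|H|$ matrices.
\end{proof}

For upper bounds we need the probability that a random sequence is in order.
Take $s$ independent uniform elements of an ordered set of size $Q$, and fix a
subset of size $pQ$. Then
\begin{equation}\label{e:sorted}
\Pr(\mbox{they are non-decreasing and lie in the subset})
=\binom{pQ+s-1}{s}Q^{-s}\le\frac{(p+s/Q)^s}{s!}.
\end{equation}
The rows of a snake are ordered by two criteria in turn, so we need something
more general. Suppose each element of a finite set has a \emph{left label} and
a \emph{right label}, and each position $1,\ldots,s$ is assigned one of the
two sides. A set of sequences of length $s$ is \emph{selective} iff the
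following holds. Whenever two of its sequences are rearrangements of each
other and agree before position $p$, their elements at $p$ have the same label
on the side assigned to $p$.

\begin{lemma}\label{l:select}
Let $V_1,\ldots,V_s$ be independent and identically distributed, with
$s\le n$. Suppose that each label takes any given value with probability at
most $n^{-4}$. Let $\mathcal A$ be selective, and let $U$ be a set with
$\Pr(V_1\in U)=\mu$. The probability that $(V_1,\ldots,V_s)\in\mathcal A$ and
no $V_p$ lies in $U$ is at most $e^{2-s\mu}/s!$.
\end{lemma}
\begin{proof}
Let $T$ be the number of permutations of the indices that put the sequence
into $\mathcal A$. By symmetry, the probability is
$\mathrm E[T\prod_p\mathbf 1(V_p\notin U)]/s!$. Group the indices by left
label, and separately by right label. A permutation counted by $T$ is
determined by the orders it induces within these groups. Indeed, its first
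$p-1$ indices determine a group containing the next, which must be the first
unused index of that group. Hence $T\le\prod_p(1+x_p)(1+y_p)$, where $x_p$ and
$y_p$ count the elements before $V_p$ that share its left and its right label.
Given $V_1,\ldots,V_{p-1}$, the $p$th factor is at most $n^2$, and equals 1
except with probability at most $2n^{-3}$. Its product with
$\mathbf 1(V_p\notin U)$ therefore has conditional mean at most $1-\mu+2/n$.
Finally, $(1-\mu+2/n)^s\le e^{2-s\mu}$.
\end{proof}

We also use three standard estimates.
\begin{itemize}
\item[(P1)] A binomial variable with mean $x$ lies outside $[x/2,2x]$ with
probability at most $2e^{-x/8}$ (Chernoff's bound).
\item[(P2)] If a function of $s$ independent variables changes by at most
$\gamma$ when one variable changes, then it exceeds its mean by $x>0$ or more
with probability at most $\exp(-2x^2/(\gamma^2s))$. The same holds below the
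mean \cite{mcdiarmid}.
\item[(P3)] Let $N$ be binomial with parameters $s\ge1$ and $1/d$. No value
has probability above $\min(1-1/d,O(s^{-1/2}))$, and so
$\mathrm E|N-x|=\Omega(\sqrt s)$ uniformly in $x$. If $s/d+x$ is an integer in
$[0,s]$, then $\Pr(N=s/d+x)\ge(2s)^{-1/2}e^{-O(x^2/s)}$ (Stirling's formula).
\end{itemize}

\section{Double Lex}

We begin with \DLex, which is our baseline. A rectangle of zeros in the top
left corner helps to order both the rows and the columns. This is enough to
account for its redundancy up to a polynomial factor.

\begin{theorem}\label{t:dlex}
The redundancy of \DLex\ is $\Omega(n^{\log m})$ and at most
$n^{\log m+O(1)}$.
\end{theorem}
\begin{proof}
For the lower bound, let $a=\lfloor\log m\rfloor$ and
$b=\lfloor\log n\rfloor$. Let $H$ permute just the last $n-a$ rows and the
last $m-b$ columns. Consider three independent events, each invariant under
$H$.
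\begin{itemize}
\item[(i)] The top left $a$ by $b$ submatrix is zero.
\item[(ii)] The numbers of leading zeros of the last $m-b$ columns take all
the values $0,\ldots,a-1$ and no others.
\item[(iii)] The numbers of leading zeros of the last $n-a$ rows take all the
values $0,\ldots,b-1$ and no others.
\end{itemize}
Suppose they hold. In the $H$-leader, the last $n-a$ rows are in order and so
are the last $m-b$ columns. Let $z_i$ of these columns have at least $i$
leading zeros, so that $z_0>z_1>\cdots>z_a=0$. Row $i\le a$ then has exactly
$b+z_i$ leading zeros, and row $a+1$ has fewer than $b$. Thus all the rows are
sorted. Likewise all the columns are sorted.

Event (i) has probability $d^{-ab}$. In (ii), no column has $a$ or more
leading zeros with probability $(1-d^{-a})^{m-b}=\Omega(1)$. Given this, the
value $i<a$ is missed with probability at most
$\exp(-(m-b)d^{-i-1})\le\exp(-0.9\,d^{a-1-i})$. These bounds sum to less than
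$0.7$. So (ii), and similarly (iii), has probability $\Omega(1)$.
Lemma~\ref{l:count} gives redundancy $\Omega(n^am^bd^{-ab})$, and
\[
\log(n^am^bd^{-ab})=\log n\log m-(\log m-a)(\log n-b)\ge\log n\log m-1.
\]

For the upper bound, let $k=\lfloor\log m\rfloor$ and $z=m/d^k\in[1,d)$, and
now let $b=\lceil4\log n\rceil$. Suppose the top $k$ entries of column $b$
form the $w$th smallest word of length $k$. Then \DLex\ implies three
conditions on disjoint sets of entries. The prefixes of length $k$ of the
first $b$ columns are in order and have rank at most $w$. The other columns
are in order and their prefixes have rank at least $w$. The last $n-k$ rows
are in order on the first $b$ columns. By (\ref{e:sorted}), these have
probabilities at most
\[
\frac{((w+b)/d^k)^b}{b!},\qquad \frac{2e^{-z(w-1)/2}}{(m-b)!}
\qquad\mbox{and}\qquad\frac{2}{(n-k)!}.
\]
Using $y^b/b!\le4^be^{y/4}$ for $y\ge0$, we obtain
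\[
n!\,m!\,\Pr(\DLex)\le4n^k\sum_{w\ge1}4^be^{z(w+b)/4-z(w-1)/2}=n^ke^{O(b)}
=n^{\log m+O(1)}.\qedhere
\]
\end{proof}

\section{Snake Lex}

In a snake, the odd rows collect zeros on the left and the even rows collect
them on the right. The even rows stay random in the top left corner, and they
fix the order of the first $\Theta(\log n)$ columns. \DLex\ leaves that order
largely free. The next result measures the difference.

\begin{theorem}\label{t:snake}
The redundancy of row-wise \SLex\ is $n^{\log m-\log\log n+O(1)}$.
\end{theorem}
\begin{proof}
For the lower bound, let $k$ be largest with $m/d^k\ge16\ln(nm)$. By (P1) and
a union bound, with probability $1-o(1)$ every block of level $k$ has at least
$8\ln(nm)$ columns, and no row below row $k$ vanishes on such a block. In the
$H_k$-leader, the columns are sorted and so are the last $n-k$ rows. A row
$i\le k$ starts with zeros on a block of level $i$. None of the rows
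$i+1,\ldots,k$ vanishes on this block, since all words of length $k$ occur. No
lower row does, since the block contains a block of level $k$. So the leader
satisfies \SLex, and Lemma~\ref{l:count} gives redundancy at least
$(1-o(1))n^k$.

For the upper bound, we set
\[
b=\lceil4\log n\rceil,\quad t=\lceil\log b\rceil,\quad
k=\lfloor\log(m/b)\rfloor,\quad a=k+2t,\quad z=m/d^k\in[b,db).
\]
The \emph{band} consists of rows $k+1$ to $a$, of which $t$ are forward and
$t$ backward. The \emph{prefix} of a column is its top $k$ entries. We attach
four numbers to each solution. Let $\ell$ be the number of leading zeros,
capped at $b$, of the last forward row of the band. Let $\ell'$ be the same
for the last backward row, read from the right. Let the prefix of column $b$
be the $w$th least word of length $k$, and the prefix of column $m-b+1$ the
$w'$th greatest. For fixed $\ell,\ell',w,w'$, \SLex\ implies four conditions.

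(i) The forward rows of the band vanish on the first $\ell$ columns, and its
backward rows vanish on the last $\ell'$. This has probability
$d^{-t(\ell+\ell')}$.

(ii) Restricted to the top $a$ rows, columns $1$ to $\ell$ are in order, as
are columns $\ell+1$ to $b$, and their prefixes are among the $w$ least. The
corresponding statement holds on the right. Given (i), these columns are
independent. Within each of the four groups, they are uniform on a common set
of at least $d^{k+t}\ge bd^k$ words, and their prefixes are uniform. By
(\ref{e:sorted}), the two groups on the left contribute a conditional
probability of at most
\[
\frac{((w+1)/d^k)^b}{\ell!\,(b-\ell)!}\le\frac{(2(w+1)/d^k)^b}{b!}.
\]
The groups on the right contribute the same with $w'$ for $w$.

(iii) The middle $m-2b$ columns are in order, and their prefixes avoid the
$w-1$ least and the $w'-1$ greatest words. By (\ref{e:sorted}), this has
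probability at most $2e^{-z(w+w'-2)/2}/(m-2b)!$.

(iv) Consider the last $n-a$ rows on the outer $2b$ columns. Label each by its
first $b$ entries, and by its last $b$ entries reversed. Each forward row has
the least left label among itself and the later rows, and each backward row
has the least right label. This condition is selective. Moreover, if $\ell<b$
then none of these rows starts with $\ell+1$ zeros, and similarly on the
right. Put $y=nd^{-\ell}$ and $y'=nd^{-\ell'}$, and note that $y\le1$ when
$\ell=b$. A union of two events has at least their average probability. So, by
Lemma~\ref{l:select}, this condition has probability
$O(e^{-(y+y')/(4d)})/(n-a)!$.

Conditions (i) and (ii) together, condition (iii) and condition (iv) concern
three disjoint sets of entries. We multiply the bounds, use
$n!/(n-a)!\le n^{k+2t}$ and $m!/(m-2b)!\le m^{2b}$, and sum over the four
numbers. This gives
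\[
n!\,m!\,\Pr(\SLex)\le O(n^k)
\Bigl(\sum_{\ell=0}^{b}y^te^{-y/(4d)}\Bigr)^2
\Bigl(\sum_{w\ge1}\frac{(2z(w+1))^b}{b!}\,e^{-z(w-1)/2}\Bigr)^2 .
\]
Each term of the first sum is at most $(4dt)^t=e^{o(b)}$. The second sum is at
most $8^be^{z/2}\sum_we^{-z(w-1)/4}=e^{O(b)}$. The redundancy is therefore at
most $n^{k+O(1)}$.
\end{proof}

\begin{corollary}\label{c:ratio}
For every fixed $d\ge2$, \DLex\ has $n^{\log\log n+O(1)}$ times as many
solutions as row-wise \SLex, and $m^{\log\log m+O(1)}$ times as many as
column-wise \SLex.
\end{corollary}

The second claim follows by transposing, as $n^{\log m}=m^{\log n}$. If one
side of the matrix is a fixed power greater than 1 of the other, we thus break
more symmetry by snaking along the shorter lines.

\section{Posting more constraints}

\SLex\ uses no symmetry that moves rows and columns at once. We might hope to
do much better by adding a polynomial number of such symmetries. To analyse
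them, we need to describe how a row would look if we moved it up and sorted
the columns again.

Suppose the rows in positions $1$ to $p-1$ are given. Let $W$ be a union of
blocks of level $p-1$ that, after sorting, forms an initial segment in the
direction of position $p$. The \emph{key} on $W$ of a row is obtained by
taking these blocks in reading order, and listing the entries of the row on
each block in increasing order. If we place the row in position $p$ and sort
the columns, it starts with its key.

\begin{runex}
Keep the top two rows of the snake-sorted matrix, and let $W$ be its first
four columns. These form two blocks of level 2. At position 3, the row
$1\,0\,1\,1\,0\,0\,1\,0$ has key $0\,1\,1\,1$.
\end{runex}

Changing a non-zero entry in $W$ to zero strictly lowers the key, and each row
arises in this way from at most $d|W|$ others. So for a uniformly random row
and any key $\kappa$,
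\begin{equation}\label{e:key}
\Pr(\mathrm{key}\le\kappa)\le2d|W|\Pr(\mathrm{key}<\kappa)+d^{-|W|}.
\end{equation}

\subsection{A lower bound}

To improve on row $i$, a symmetry must gather the zeros of some later row at
the start of row $i$. If that row is many positions lower, its zeros are
spread over many blocks. A fixed column permutation is then unlikely to ask
for the right number from each block. The next lemma makes this precise.

\begin{lemma}\label{l:quota}
Distribute $s\ge M$ columns independently and uniformly into boxes
$B_1,\ldots,B_M$. Let $q_1,\ldots,q_M$ be numbers that may depend on the
outcome. Take a uniformly random row, independent of the boxes and of these
numbers, and let $N_j$ be its number of zeros in $B_j$. The probability that
$\sum_jq_j\ge s/d$ and $N_j\ge q_j$ for all $j$ is at most $2e^{-\Omega(M)}$.
\end{lemma}
\begin{proof}
The probability that some set of at most $M/64$ boxes receives at least half
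the columns is at most $2^M2^s64^{-s/2}\le2^{-M}$. Fix an outcome where this
does not happen. Fewer than $M/64$ boxes have size above $64s/M$, so the
others hold at least half the columns. Hence
$\sum_j\sqrt{|B_j|}\ge\sqrt{sM}/16$. Consider
\[
\Phi=\sum_j|N_j-q_j|-\Bigl(\sum_jN_j-s/d\Bigr).
\]
By (P3), its mean is $\Omega(\sqrt{sM})$. It depends on $s$ entries of the
row, and changes by at most 2 when one of them changes. On the event in the
statement, $\Phi=s/d-\sum_jq_j\le0$. The result follows from (P2).
\end{proof}

Nearby rows need a different argument, since few constraints can suffice to
compare them. We give each of the top rows slightly more zeros than usual on
the block where it starts. We then show that this protects it from its
neighbours, and that it costs little in probability.

\begin{theorem}\label{t:lower}
For any sweep, any $K\ge n$, and any set $C$ of at most $K$ lex-leader
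constraints for that sweep,
\[
\rho(C)\ge n^{\log m-(1+o(1))\log\log K}.
\]
The $o(1)$ term is uniform in the sweep, in $K$ and in $C$.
\end{theorem}
\begin{proof}
Let $\lambda=\ln K$, $J=\lceil\log(\lambda\ln^2\lambda)\rceil$, $M=d^J$ and
$k=\lfloor\log m\rfloor-J$. Then $J\to\infty$,
\begin{equation}\label{e:M}
J=(1+o(1))\log\log K\qquad\mbox{and}\qquad\lambda+J\ln n=o(M).
\end{equation}
Let $t=0$ if $J\le(\ln n)^{1/3}$, and $t=\lceil\log(3\log_2n)\rceil$
otherwise. In both cases $t+1=o(J)$. If $k\le t$, the claim follows from
$\rho(C)\ge1$. We therefore assume $k>t$, which gives $J\le\log m$. By
Lemma~\ref{l:count}, it suffices to show that the $H_k$-leader of $X$
satisfies $C$ with probability at least $n^{-o(J)}$.

Call level $j$ \emph{regular} iff each of its $d^j$ blocks has between
$m/(2d^j)$ and $2m/d^j$ columns. As $m/d^k\ge M$, (P1) shows that levels $0$
to $k$ are all regular except with probability $e^{-\Omega(M)}$.

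For $1\le i\le k$, let $A_i$ be the block of level $i-1$ whose word has $0$ in
the rows with the same direction as row $i$, and $d-1$ in the others. When the
columns are sorted, row $i$ starts on $A_i$ if this block is non-empty. Its
mean size is $s_i=m/d^{i-1}$. The \emph{excess} $e_u(B)$ of row $u$ on a set
$B$ of columns is its number of zeros in $B$ minus $|B|/d$. Define
\[
\nu_i=\begin{cases}
\ln n&\mbox{if }k-t\le i\le k,\\
(\ln n)^{3/4}&\mbox{if }k-J<i<k-t,\\
\ln J&\mbox{otherwise,}
\end{cases}
\qquad\delta_i=\sqrt{\nu_is_i},\qquad\Delta_i=3\sum_{p=i}^k\delta_p .
\]
Note that $\nu_i\ge\ln J$ for all $i$. By (P2), if row $u$ is independent of
$B$ and $|B|\le2s_i$, then
\begin{equation}\label{e:tail}
\Pr(e_u(B)\ge2\delta_i)\le e^{-4\nu_i}.
\end{equation}

\emph{Step 1: the top rows.} Call a row $p\le k$ \emph{good} iff
\[
\Delta_p\le e_p(A_p)\le\Delta_p+\sqrt{s_p}
\qquad\mbox{and}\qquad
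e_p(A_i\setminus A_p)<2\delta_i\ \mbox{ whenever }p-J<i<p .
\]
For such $i$, the block $A_p$ is inside $A_i$ or disjoint from it, and
$\sqrt{s_p}\le\delta_i$. So a good row satisfies
\begin{equation}\label{e:near1}
e_p(A_i)<\Delta_p+3\delta_i\le\Delta_i\qquad\mbox{whenever }p-J<i<p .
\end{equation}

Condition on the rows above $p$, and suppose levels $0$ to $p-1$ are regular.
The two requirements for a good row concern disjoint sets of entries. By
(\ref{e:tail}), the second holds with probability at least $1-J^{-3}$. Since
$s_p\ge M$, we have $\Delta_p=O(\sqrt{s_p\ln n})=o(s_p)$. The first
requirement therefore allows at least $\lfloor\sqrt{s_p}\rfloor$ possible
numbers of zeros. By (P3), row $p$ is good with probability at least
$\exp(-O(\Delta_p^2/s_p))$. The Cauchy--Schwarz inequality gives
\[
\sum_p\frac{\Delta_p^2}{s_p}
=9\sum_p\Bigl(\sum_{i\ge p}\sqrt{\nu_i}\,d^{-(i-p)/2}\Bigr)^2
=O\Bigl(\sum_p\sum_{i\ge p}\nu_i\,d^{-(i-p)/2}\Bigr)
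=O\Bigl(\sum_i\nu_i\Bigr),
\]
and $\sum_i\nu_i\le(t+1)\ln n+J(\ln n)^{3/4}+k\ln J=o(J\ln n)$. Hence, with
probability at least $n^{-o(J)}$, every row $p\le k$ is good or follows an
irregular level. By (\ref{e:M}), the probability of an irregular level is
negligible beside this. So with probability at least $n^{-o(J)}$, levels $0$
to $k$ are regular and rows $1$ to $k$ are good. In Steps 2 and 3 we condition
on any such choice of the top $k$ rows.

\emph{Step 2: the rows that can come next.} Let $W_L$ and $W_R$ be the
leftmost and rightmost blocks of level $k-t$ after sorting, and let
$W=W_L\cup W_R$. Then $|W|\le2s_{k-t}$. At positions below row $k$, we take
keys on $W_L$ for forward positions and on $W_R$ for backward ones. A
\emph{greedy sequence} fills positions $k+1,\ldots,k+J$ in turn, each time
with an unused row of least key. Ties may allow several greedy sequences. A
\emph{candidate} is a row that occurs in one. Given the top $k$ rows, the
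candidates depend only on the entries in the columns $W$.

Rows $k+1$ to $k+J$ of the $H_k$-leader form a greedy sequence. Otherwise we
could move up a row with a smaller key, sort the columns, and obtain a smaller
matrix in the same orbit. We claim that, with probability $1-o(1)$, there are
at most $\exp((\ln n)^{3/4})$ candidates.

Suppose first that $t>0$. Each of $W_L$ and $W_R$ contains $d^t\ge3\log_2n$
blocks of level $k$, each with at least $M/2$ columns. By (P3), two given rows
have equally many zeros in one such block with probability at most $1/2$. So,
except with probability at most $n^22^{-d^t}\le1/n$, any two of the lower rows
differ in one of these counts on each side. Keys determine these counts. There
are thus no ties, and there are just $J$ candidates.

Suppose now that $t=0$. Then $M=n^{o(1)}$, and $W_L$ and $W_R$ have sizes
between $M/2$ and $2dM$. Fix any sequence of fewer than $J$ lower rows, place
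them after row $k$, and condition on their entries. At the next position, let
$\kappa$ be the least key with $\Pr(\mathrm{key}\le\kappa)\ge M/n$. By
(\ref{e:key}), this probability is $O(M^2/n)$. By (P1), the number of unused
rows with key at most $\kappa$ lies between $1$ and $M^3$, except with
probability $e^{-\Omega(M)}$. There are at most $Jn^J$ sequences, so by
(\ref{e:M}) this holds for all of them with probability $1-o(1)$. Every tie
then involves at most $M^3$ rows. The number of candidates is at most
$JM^{3J}=e^{O(J^2)}$, which proves the claim.

\emph{Step 3: candidates have small excess.} We show that, with probability
$1-o(1)$,
\begin{equation}\label{e:near2}
e_u(A_i)<\Delta_i\qquad\mbox{for every candidate $u$ and every $i$ with }
k-J<i\le k .
\end{equation}
We apply (\ref{e:tail}) first to all rows $u>k$. Except with probability
$O(Jn^{-3})$, they all have $e_u(A_i)<2\delta_i$ for $i\ge k-t$, and
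$e_u(A_i\cap W)<2\delta_{k-t}$ for $k-J<i<k-t$. Next we condition on the
entries in $W$. This fixes the candidates and leaves their other entries
uniform. If the claim of Step~2 holds, then all candidates have
$e_u(A_i\setminus W)<2\delta_i$ for $k-J<i<k-t$, except with probability at
most $J\exp(-3(\ln n)^{3/4})=o(1)$. For these $i$ we have
$2\delta_i+2\delta_{k-t}\le\Delta_i$, so (\ref{e:near2}) follows.

\emph{Step 4: distant rows.} We now drop all conditioning. Choose $i\le k$, a
symmetry $(\sigma,\tau)$ used by $C$, and distinct row indices
$r_1,\ldots,r_J>i$. List the rows $1,\ldots,i,r_1,\ldots,r_{J-1}$ in this
order and sort the columns. The last $J$ rows of the list divide $A_i$ into
$M$ blocks, which occupy intervals $I_1,\ldots,I_M$. Let $Z$ be the set of
positions occupied by the zeros of row $i$ in $A_i$, and let
$q_j=|\tau(Z)\cap I_j|$. None of this depends on row $r_J$.

Call the choice \emph{bad} iff $|A_i|\ge M$, $\sum_jq_j\ge|A_i|/d$, and row
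$r_J$ has at least $q_j$ zeros in the $j$th block for every $j$. Conditioning
on the first $i-1$ rows and applying Lemma~\ref{l:quota}, we see that a choice
is bad with probability $e^{-\Omega(M)}$. There are at most $kKn^J$ choices.
By (\ref{e:M}), the probability that any is bad is still $e^{-\Omega(M)}$.

\emph{Step 5: the leader is a solution.} We subtract the probability in Step~4
from that obtained in Steps 1 to 3. With probability at least $n^{-o(J)}$,
levels $0$ to $k$ are regular, rows $1$ to $k$ are good, (\ref{e:near2})
holds, and no choice is bad. Let $Y$ be the $H_k$-leader of such a matrix. Its
columns are sorted.

Suppose that $Y^g<Y$ for some $g=(\sigma,\tau)$ used by $C$. Then
$g\notin H_k$. Let $i\le k$ be the first index moved by $\sigma$, and let
$p=\sigma(i)>i$. The first $i-1$ rows of $Y^g$ are those of
$Y^{(\mathrm{id},\tau)}$, and $Y^{(\mathrm{id},\tau)}\ge Y$. They must
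therefore equal the first $i-1$ rows of $Y$. So $\tau$ preserves the interval
occupied by $A_i$, and row $i$ of $Y^g$ is at most row $i$ of $Y$. The latter
starts with its zeros in $A_i$. These occupy a set $Z$ of positions with
$|Z|\ge|A_i|/d+\Delta_i$. Hence row $p$ of $Y$ vanishes on $\tau(Z)$, which
lies in the interval of $A_i$.

It follows that this row has excess at least $\Delta_i$ on $A_i$. If $p<i+J$
and $p\le k$, this contradicts (\ref{e:near1}). If $k<p<i+J$, the row is a
candidate and we contradict (\ref{e:near2}). If $p\ge i+J$, then $i$, $g$ and
the rows of $X$ that lie in positions $i+1,\ldots,i+J-1,p$ of $Y$ form a bad
choice. Every case is impossible, so $Y$ satisfies $C$.
\end{proof}

\begin{corollary}
For any sweep, polynomially many lex-leader constraints have redundancy at
least $n^{\log m-(1+o(1))\log\log n}$. Polynomial redundancy, or even
redundancy $n^{o(\log m)}$, requires $\exp(m^{1-o(1)})$ of them.
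\end{corollary}

The theorem also applies when each constraint is weakened, for instance by
comparing only a prefix or by keeping only some of its clauses. Weakening can
only add solutions.

\subsection{A matching construction}

We now show that the dependence on $K$ is the right one. With $K$ constraints
we can afford to compare keys of length proportional to $\log K$.

\begin{theorem}\label{t:upper}
There is a constant $c_0$, depending only on $d$ and $c$, with the following
property. For the row-wise sweep and for the snake sweep, and for any $K$ with
$n^{c_0}\le K\le2^m$, the least redundancy of a set of at most $K$ lex-leader
constraints is
\[
n^{\log m-(1+o(1))\log\log K}.
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{t:lower}, we need only construct a suitable set. Let
\[
z=\Bigl\lfloor\frac{\ln K}{2\ln(2d)}\Bigr\rfloor\le\frac m4,\qquad
b=\lceil4d\ln n\rceil,\qquad t=\lceil2\log b\rceil .
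\]
We take $c_0$ large enough that $z\ge8b$, $d^{z/2-1}\ge mn^2$ and
$m+n^2\sqrt K\le K$. Note that $d^{z/8}\ge d^b\ge n^4$.

\emph{The constraints.} We sort the columns. In addition, we choose in all
possible ways two rows $i<p$, a division into intervals of the first $z$
positions in the direction of row $i$, and a word of length $z$. For each
choice we post one constraint. Its symmetry swaps rows $i$ and $p$, and
permutes each interval so as to put the word in increasing order there. This
makes at most $m+n^2(2d)^z\le K$ constraints. Intervals of length one give the
plain row swaps, so the set implies \DLex\ or \SLex\ respectively.

In a solution, row $i$ has the least key among rows $i$ to $n$ on every set
$W$ of at most $z$ columns for which keys at position $i$ are defined. To see
this, take the blocks in $W$ as intervals, add intervals of length one for the
remaining positions, and take the word from row $p$. The symmetry leaves the
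first $i-1$ rows unchanged, and makes row $i$ start with the key of row $p$.

If a solution has a repeated column, deleting one copy gives an $n$ by $m-1$
solution of \DLex\ or \SLex. By Theorems~\ref{t:dlex} and~\ref{t:snake}, such
solutions contribute at most $m^2d^{-n}n^{O(\log m)}=o(1)$ to the redundancy.
Every other solution arises from exactly $m!$ matrices by sorting columns. It
therefore suffices to bound $n!\Pr(F)$, where $F$ is the event that $X$ has
distinct columns and sorting them gives a solution.

\emph{Two stopping points.} We reveal the rows of $X$ in turn. Let $k$ be
least with $m/d^k\le z/(2e)$, so that $d^k\le m$. Let $k_1\ge k$ be the first
level from $k$ onwards at which all blocks have at most $z/2$ columns. This
exists whenever $F$ holds, and all expectations below are restricted to the
event that it exists. A given block of level $h>k$ has more than $z/2$ columns
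with probability at most $(2em/(zd^h))^{z/2}\le d^{-(h-k)z/2}$. Some block of
that level does so with probability at most $n^{-2(h-k)}$. Hence
\begin{equation}\label{e:k1}
\Pr(k_1=h)\le n^{-2(h-k-1)}\ \mbox{ for }h>k,
\qquad\mbox{and so}\qquad\mathrm E[n^{k_1}]=O(n^{k+1}).
\end{equation}

Let $W_L$ be the union of the blocks of level $k_1$ that lie within the first
$z$ positions after sorting. Define $W_R$ likewise from the last $z$
positions. Each has between $z/2$ and $z$ columns. Below row $k_1$, we take
keys on $W_L$ or $W_R$ according to the direction. Let $k_2$ be the first
level from $k_1+t$ onwards at which each of the two sets contains at least $b$
non-empty blocks. If there is no such level, let $k_2=n$.

If $k_2>k_1+j$ with $j\ge t$, then the columns of $W_L$ or of $W_R$ show fewer
than $b$ different words in the $j$ rows after row $k_1$. Since
$b\le d^{j/2}$, given the first $k_1$ rows this has probability at most
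\begin{equation}\label{e:k2}
2d^{jb}(b/d^j)^{z/2}\le2d^{-jz/8}\le2n^{-4j}.
\end{equation}

\emph{The remaining rows.} Condition on the first $k_2$ rows. For
$k_1<p\le k_2$, let $U_p$ be the set of possible rows whose key at position
$p$ is less than that of row $p$. Let $\mu_p$ be the probability of $U_p$, and
$\mu$ that of the union of these sets. If $F$ holds, the remaining rows avoid
this union, and each has the least key among itself and those below it.

Suppose $k_2<n$. Label a row by its numbers of zeros in the blocks of level
$k_2$ inside $W_L$, and by those inside $W_R$. A key determines the label on
its side, so the condition on least keys is selective. By (P3), each label
takes any given value with probability at most $(1-1/d)^b\le n^{-4}$.
Lemma~\ref{l:select} gives
\begin{equation}\label{e:cond}
n!\,\Pr(F\mid\mbox{the first $k_2$ rows})\le e^2\,n^{k_2}e^{-(n-k_2)\mu}.
\end{equation}
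This also holds, trivially, when $k_2=n$.

We take the expectation of (\ref{e:cond}) in three parts. By (\ref{e:k1}) and
(\ref{e:k2}), the outcomes with $k_2>k_1+t$ contribute
$O(n^{k+1})\sum_{j\ge t}n^{j+1-4j}=O(n^{k+1})$. By (\ref{e:k1}), those with
$k_2\le k_1+t$ and $k_1>n/3$ contribute $o(1)$. In the remaining outcomes,
$k_2=k_1+t\le n/2$, and so $(n-k_2)\mu\ge N\sum_p\mu_p$ where $N=n/(2t)$.
Given the rows above $p$, (\ref{e:key}) shows that
$\Pr(\mu_p\le x)\le2dzx+d^{-z/2}$ for all $x\ge0$. The conditional mean of
$e^{-N\mu_p}$ is therefore
\[
\int_0^\infty Ne^{-Nx}\Pr(\mu_p\le x)\,\mathrm dx\le\frac{2dz}N+d^{-z/2}
=O(zt/n).
\]
Applying this to the $t$ rows after row $k_1$ in turn, we find that these
outcomes contribute at most $O(n^{k+1})\,(O(zt))^t$.

As $t=O(\log\log n)$, the last factor is $z^{O(\log\log n)}=n^{o(\log z)}$.
Finally, $k=\log m-\log z+O(1)$ and $\log z=\log\log K+O(1)$.
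\end{proof}

\section{Comparison with exact counts}

We can set these results beside published counts. For square 0/1 matrices of
side 3, 4, 5 and 6, Table~1 of \cite{knw} gives ratios of \DLex\ solutions to
\SLex\ solutions of about $1.02$, $1.13$, $1.31$ and $1.5$. By
Corollary~\ref{c:ratio}, this sequence eventually outgrows every polynomial.
The same table has \DLex\ ahead on 3 by 3 matrices with 3 to 6 values. For
each fixed domain this advantage must be reversed on large enough square
matrices, though we have not located the crossover. The apparent doubling of
the redundancy with each increase in side cannot continue, by
Theorems~\ref{t:dlex} and~\ref{t:snake}.

Larger counts are known for \DLex\ on square 0/1 matrices \cite{oeis}. They
give $(n!)^2\Pr(\DLex)/n^{\log n}\approx0.141$, $0.122$ and $0.115$ for $n=8$,
$10$ and $12$. This suggests that the lower bound in Theorem~\ref{t:dlex} has
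the right order, but we have proved it sharp only up to a polynomial factor.
Such factors matter at the sizes met in practice, and our theorems make no
prediction about run times or about models with further problem constraints.

\section{Other related work}

The closest work is that of Katsirelos, Narodytska and Walsh \cite{knw}.
Besides their experiments, they built single classes in which \DLex\ leaves
factorially many solutions and \SLex\ exponentially many. Our use of a chosen
row order followed by sorting the columns comes from their algorithm for
checking the complete lex-leader constraint. Huang and Lee \cite{huang} proved
that \DLex\ leaves at most $\min(n!,m!)$ solutions in any class, and studied
the worst case for extensions that break a few more symmetries. These theorems
concern the worst class rather than the average.

Shlyakhter \cite{shlyakhter} assessed symmetry breaking predicates by
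comparing solution counts with class counts. The name redundancy ratio is due
to Heule \cite{heule}. Codish, Janota and Stuckey \cite{cjs} recently computed
compact constraints of low redundancy for graphs with up to 25 vertices. The
fact that logarithmically many rows tell apart the columns of a random matrix
underlies the canonical labelling of random graphs by Babai, Erd\H{o}s and
Selkow \cite{bes}. Our upper bounds use the same idea.

Several earlier negative results concern complete symmetry breaking. Luks and
Roy \cite{luksroy} gave groups whose natural lex-leader formulas must be
exponentially large. Narodytska and Walsh \cite{nw} proved that it is NP-hard
to find the least matrix of a class in the snake ordering, and to enforce
domain consistency on \SLex. Anders, Brenner and Rattan \cite{abr} showed that
generating complete constraints for row and column symmetry in polynomial time
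would put graph isomorphism in coNP. Theorem~\ref{t:lower} covers a narrower
family of constraints than this last result. However, it is unconditional, and
it rules out even polynomial redundancy.

\section{Conclusions}

We have studied the average number of solutions per symmetry class in large
unconstrained matrices with a fixed domain and polynomially related sides. We
determined this number for \DLex\ and \SLex\ up to polynomial factors, and
found that \SLex\ is superpolynomially better. For orderings that read the
rows in turn in either direction, we proved that no polynomial set of
lex-leader constraints improves on the first two terms of its exponent. For
the row-wise and snake orderings, we found the trade-off between the number of
constraints and the symmetry left.

Our lower bound does not cover other orderings, such as spirals. Nor does it
limit a single global constraint that stands for exponentially many lex-leader
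constraints, like the one in \cite{fjm}. We leave open whether any ordering of
the entries allows polynomially many lex-leader constraints to reach
redundancy $n^{o(\log m)}$.

\begin{thebibliography}{99}

\bibitem{abr} M. Anders, S. Brenner and G. Rattan. The complexity of symmetry
breaking beyond lex-leader. In \emph{Proc. CP}, 2024. arXiv:2407.04419.

\bibitem{bes} L. Babai, P. Erd\H{o}s and S. Selkow. Random graph isomorphism.
\emph{SIAM Journal on Computing} 9, 1980.

\bibitem{cjs} M. Codish, M. Janota and P. Stuckey. Compact partial symmetry
breaking for graph search problems. arXiv:2609.21555, 2026.

\bibitem{clgr} J. Crawford, M. Ginsberg, E. Luks and A. Roy. Symmetry-breaking
predicates for search problems. In \emph{Proc. KR}, 1996.

\bibitem{flener} P. Flener, A. Frisch, B. Hnich, Z. Kiziltan, I. Miguel,
J. Pearson and T. Walsh. Breaking row and column symmetries in matrix models.
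In \emph{Proc. CP}, 2002.

\bibitem{fjm} A. Frisch, C. Jefferson and I. Miguel. Constraints for breaking
more row and column symmetries. In \emph{Proc. CP}, 2003.

\bibitem{snake} A. Grayland, I. Miguel and C. Roney-Dougal. Snake lex: an
alternative to double lex. In \emph{Proc. CP}, pages 391--399, 2009.

\bibitem{heule} M. Heule. Optimal symmetry breaking for graph problems.
\emph{Mathematics in Computer Science} 13, 2019.

\bibitem{huang} X. Huang and J. Lee. DoubleLex revisited and beyond. In
\emph{Proc. IJCAI}, 2019.

\bibitem{knw} G. Katsirelos, N. Narodytska and T. Walsh. On the complexity and
completeness of static constraints for breaking row and column symmetry. In
\emph{Proc. CP}, 2010. arXiv:1007.0602.

\bibitem{luksroy} E. Luks and A. Roy. The complexity of symmetry-breaking
formulas. \emph{Annals of Mathematics and Artificial Intelligence} 41, 2004.

\bibitem{mcdiarmid} C. McDiarmid. On the method of bounded differences. In
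\emph{Surveys in Combinatorics}. Cambridge University Press, 1989.

\bibitem{nw} N. Narodytska and T. Walsh. Breaking symmetry with different
orderings. In \emph{Proc. CP}, 2013. arXiv:1306.5053.

\bibitem{oeis} The On-Line Encyclopedia of Integer Sequences, entry A089006.

\bibitem{shlyakhter} I. Shlyakhter. Generating effective symmetry-breaking
predicates for search problems. \emph{Discrete Applied Mathematics} 155, 2007.
Preliminary version in \emph{Proc. SAT}, 2001.

\end{thebibliography}

\end{document}
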